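# A short proof of a complete convergence theorem for weighted sums of widely orthant-dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Wang, Xu, Hu, Volodin and Hu on complete convergence for weighted sums of row-wise widely orthant-dependent (WOD) arrays. The theorem concerns centered, stochastically dominated arrays, with power-type bounds on the weights and on the dominating coefficients. Our proof uses one truncation, one exponential bound and one series estimate. It needs no moment inequality for sums, and it covers all the endpoint cases. Under the same conditions on the weights, it also shows that polynomial growth of the dominating coefficients requires no extra moment, provided that the series has weight $n^\beta$ with $\beta>-1$ or that the moment order is at least two. The complete consistency theorems of the same authors for fixed design regression follow.

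**Keywords** Widely orthant-dependent random variables · Complete convergence · Weighted sums · Fuk–Nagaev inequality · Nonparametric regression model

**Mathematics Subject Classification** 60F15 · 60E15 · 62G05

## 1 Introduction

Many limit theorems use independence only to bound the expectation of a product of monotone functions. The following dependence structure, due to Wang et al. (2013), retains such a bound up to a factor.

**Definition 1.1** Random variables $X_1,\dots,X_k$ are widely orthant dependent (WOD) with dominating coefficient $g$ if, for all real $x_1,\dots,x_k$,

$$P(X_1>x_1,\dots,X_k>x_k)\le g\prod_{i=1}^kP(X_i>x_i) \tag{1}$$

and

$$P(X_1\le x_1,\dots,X_k\le x_k)\le g\prod_{i=1}^kP(X_i\le x_i). \tag{2}$$

An array $\{X_{ni},1\le i\le k_n,n\ge1\}$ is row-wise WOD with coefficients $g(k_n)$ if its $n$th row is WOD with coefficient $g(k_n)$ for every $n$.

When separate coefficients $g_U$ and $g_L$ are given for (1) and (2), we take their maximum. By monotone limits, (1) extends to $x_i=\pm\infty$, which shows that $g\ge1$. Likewise (2) extends to the events $\{X_i<x_i\}$, so $-X_1,\dots,-X_k$ are WOD with the same coefficient. The case $g=1$ is negative orthant dependence, and bounded coefficients give the extended negative dependence of Liu (2009).

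Wang et al. (2014, Theorem 3.3) proved a complete convergence theorem for weighted sums of row-wise WOD arrays, building on Baek et al. (2008), Wu (2012) and Sung (2012). It is restated below as Theorem 3.1. Their proof starts from a Fuk–Nagaev inequality, from which they derive a Marcinkiewicz–Zygmund type inequality and a general convergence criterion. Each variable is then split into two parts, and both parts are estimated in each of the ranges $p=1$, $1<p<2$ and $p\ge2$. For further results on weighted WOD sums, see Qiu and Chen (2014), Chen and Sung (2021) and Chen et al. (2023).

The tools used here are classical. The exponential method is that of Bennett (1962) and Fuk and Nagaev (1971). Criteria that combine individual tails with a power of a truncated second moment were developed by Hu et al. (1998) and Kruglov et al. (2006), and under negative dependence by Chen et al. (2008) and Qiu et al. (2011). Two later papers are close in method. Lagodowski (2014) derived Baum–Katz theorems for negatively dependent fields from the Fuk–Nagaev inequality, with a separate second moment argument at the endpoint. Lita da Silva (2019) applied Bennett's inequality to triangular arrays with polynomially growing dominating coefficients. His Corollary 1 shows that this growth costs no extra moment in the case of the unweighted series, weights $O(n^{-1/r})$ and a moment of order $2r$, where $1\le r<2$.

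The purpose of this paper is to prove the whole theorem of Wang et al. (2014) directly from the definitions. We truncate the weighted summands once, at a fixed level. The three ranges of $p$ and the two parts of each variable then reduce to the single series estimate (12).

We also need the following notion.

**Definition 1.2** An array $\{X_{ni}\}$ is stochastically dominated by $X$ if there is a constant $D$ such that $P(|X_{ni}|>x)\le DP(|X|>x)$ for all $x\ge0$ and all $n,i$.

Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing and left-continuous, with $h(0)=0$. For $u>0$ the set $\{h>u\}$ is empty or an open half-line. Integrating the domination inequality over $u$ therefore gives

$$Eh(|X_{ni}|)\le D\,Eh(|X|). \tag{3}$$

Throughout, $C$ is a positive constant that may change from line to line, $I(\cdot)$ is an indicator, and $x\wedge y=\min\{x,y\}$. Sums over $i$ run over a row. Zero weights are omitted from sums of powers of weights.

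Section 2 proves the one probability inequality that we need. Section 3 contains the complete convergence theorems, and Section 4 applies them to regression.

## 2 An inequality for WOD random variables

The following lemma is a form of the Fuk–Nagaev inequality in which the second moment is kept truncated.

**Lemma 2.1** *Let $X_1,\dots,X_k$ be WOD with coefficient $g$, and let $a_1,\dots,a_k\ge0$. Put*

$$Y_i=a_iX_i,\qquad Z_i=\max\{-1,Y_i\wedge1\},\qquad V=\sum_iEZ_i^2=\sum_iE(Y_i^2\wedge1).$$

*If $|\sum_iEZ_i|\le1$, then for every $J\ge1$,*

$$P\Big(\Big|\sum_iY_i\Big|>J+1\Big)\le\sum_iP(|Y_i|>1)+2e\,g\,V^J. \tag{4}$$

*Proof* We have $\sum_iY_i=\sum_iZ_i$ unless some $|Y_i|>1$. The hypotheses also hold for $-X_1,\dots,-X_k$, so it suffices to prove

$$P\Big(\sum_i(Z_i-EZ_i)>J\Big)\le e\,g\,V^J. \tag{5}$$

This is trivial if $V=0$ or $V\ge1$. Otherwise let $s=\ln(1/V)>0$ and $U_i=e^{sZ_i}$. Since $U_i$ is a continuous nondecreasing function of $X_i$, each event $\{U_i>u\}$ has the form $\{X_i>x\}$ with $x\in[-\infty,\infty]$. By Tonelli's theorem and (1),

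$$E\prod_iU_i=\int_{(0,\infty)^k}P(U_1>u_1,\dots,U_k>u_k)\,\mathrm du\le g\prod_iEU_i.$$

For $|z|\le1$, the exponential series gives $e^{sz}\le1+sz+e^sz^2$. Hence $EU_i\le\exp(sEZ_i+e^sEZ_i^2)$. By Markov's inequality, the left side of (5) is at most $g\exp(-sJ+e^sV)=e\,g\,V^J$. □

## 3 Complete convergence for row-wise WOD arrays

We first state the theorem of Wang et al. (2014, Theorem 3.3).

**Theorem 3.1** *Let $\beta\ge-1$ and $p\ge1$. Let $\{X_{ni},1\le i\le k_n,n\ge1\}$ be row-wise WOD with coefficients $g(k_n)$, centered, and stochastically dominated by $X$. Let the real weights $a_{ni}$ satisfy*

$$\max_i|a_{ni}|=O(n^{-\gamma})\quad\text{for some }\gamma>0, \tag{6}$$

$$\sum_i|a_{ni}|^q=O\big(n^{-1-\beta+\gamma(p-q)}\big)\quad\text{for some }q<p, \tag{7}$$

*and, if $p\ge2$,*

$$\sum_i|a_{ni}|^t=O(n^{-\alpha})\quad\text{for some }0<t\le2\text{ and }\alpha>0. \tag{8}$$

*Suppose that $g(k_n)=O(n^{\gamma\lambda})$ and $E|X|^{p+\lambda}<\infty$, where $0\le\lambda<1$, and where $\lambda<2-p$ if $1<p<2$. Then*

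$$\sum_{n=1}^\infty n^\beta P\Big(\Big|\sum_ia_{ni}X_{ni}\Big|>\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0. \tag{9}$$

The parameter $\lambda$ plays no part in our argument, so we prove the following stronger form.

**Theorem 3.2** *Let $\beta\ge-1$ and $p\ge1$. Let $\{X_{ni},1\le i\le k_n,n\ge1\}$ be row-wise WOD with coefficients $g(k_n)$, centered, and stochastically dominated by $X$ with $E|X|^p<\infty$. Assume (6), (7) and one of the following:*

(a) *$g(k_n)=O(n^\kappa)$ for some $\kappa\ge0$, and (8) holds with a $t$ for which $E|X|^t<\infty$;*

(b) *$g(k_n)=O(1)$ and $p<2$.*

*Then (9) holds.*

*Proof* Under (a), fix $J\ge1$ with $\alpha J>1+\beta+\kappa$. Under (b), put $J=1$.

Writing $a_{ni}=a_{ni}^+-a_{ni}^-$, we may assume that $a_{ni}\ge0$. The hypotheses persist, with the same exponents, if the weights are multiplied by one positive constant and all the random variables by another. So we may also assume that $a_{ni}\le n^{-\gamma}$ and $\varepsilon=J+1$. Then (7) gives

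$$\sum_ia_{ni}^s\le n^{-\gamma(s-q)}\sum_ia_{ni}^q\le Cn^{-1-\beta+\gamma(p-s)}\quad\text{for all }s\ge q. \tag{10}$$

In particular, we may increase $q$ so that $0<q<p$.

Define $Y_{ni}=a_{ni}X_{ni}$, $Z_{ni}$ and $V_n$ from the $n$th row as in Lemma 2.1. We have $EY_{ni}=0$, and $|Y_{ni}|>1$ forces $|X_{ni}|>n^\gamma$. By (3) and (10) with $s=p$,

$$\Big|\sum_iEZ_{ni}\Big|\le\sum_iE|Y_{ni}|^pI(|Y_{ni}|>1)\le Cn^{-1-\beta}E|X|^pI(|X|>n^\gamma)\to0.$$

Thus Lemma 2.1 applies for all large $n$ and gives

$$P\Big(\Big|\sum_iY_{ni}\Big|>\varepsilon\Big)\le\sum_iP(|Y_{ni}|>1)+2e\,g(k_n)V_n^J. \tag{11}$$

Fix $r>p$. For $y\ge0$, the number $y^r\wedge1$ is at most $y^q$ and at most $y^r$. Given $x>0$, use the first bound when $n^\gamma\le x$ and the second when $n^\gamma>x$. By (10),

$$\sum_{n=1}^\infty n^\beta\sum_i\big((a_{ni}x)^r\wedge1\big)\le Cx^q\sum_{n\le x^{1/\gamma}}n^{\gamma(p-q)-1}+Cx^r\sum_{n>x^{1/\gamma}}n^{-\gamma(r-p)-1}\le Cx^p,$$

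with $C$ independent of $x$. The left side vanishes at $x=0$. Putting $x=|X|$, taking expectations and using (3), we obtain

$$\sum_{n=1}^\infty n^\beta\sum_iE\big(|Y_{ni}|^r\wedge1\big)\le CE|X|^p<\infty\quad\text{for each }r>p. \tag{12}$$

Now multiply (11) by $n^\beta$ and sum over $n$. The first term on the right is summable by (12), because $P(|Y_{ni}|>1)\le E(|Y_{ni}|^r\wedge1)$. Under (b), the second term is summable by (12) with $r=2$. Under (a), we have $V_n\le\sum_iE|Y_{ni}|^t\le Cn^{-\alpha}$. Hence $n^\beta g(k_n)V_n^J\le Cn^{\beta+\kappa-\alpha J}$, which is summable by the choice of $J$. □

*Proof of Theorem 3.1* If $p\ge2$, then (a) holds, since $t\le p$. If $p<2$ and $\lambda=0$, then (b) holds. If $p<2$ and $\lambda>0$, then (a) holds with $t=p+\lambda<2$ and $\alpha=1+\beta+\gamma\lambda>0$, by the computation in (10). □

*Remark 3.1* Three features account for the brevity of the proof.

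1. The part removed by truncation is never estimated as a sum of dependent variables. It enters only through a union bound and through its mean, and neither involves $g$.
2. That mean only has to be at most $1$ for large $n$, and need not be summable. This is why $p=1$ needs no separate treatment.
3. Because $V_n$ is truncated, (4) with $J=1$ replaces the Marcinkiewicz–Zygmund type inequality, even when $\beta=-1$.

*Remark 3.2* Keep the assumptions of Theorem 3.1 on the array and the weights, drop those involving $\lambda$, and let $g(k_n)$ have any polynomial growth. If $p\ge2$, Theorem 3.2(a) gives (9) under $E|X|^p<\infty$ alone. The same holds if $p<2$ and $\beta>-1$, with $t=p$ and $\alpha=1+\beta$. In the remaining case, $p<2$ and $\beta=-1$, it suffices that $E|X|^t<\infty$ for some $t\in(p,2]$, since (8) then holds with $\alpha=\gamma(t-p)$.

The general criterion of Wang et al. (2014, Theorem 3.2) was not needed above, but it also follows from Lemma 2.1.

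**Corollary 3.1** *Let $\{X_{ni},1\le i\le k_n,n\ge1\}$ be centered and row-wise WOD with coefficients $g(k_n)$. Let $b_n\ge0$, $0<p\le2$ and $J\ge1$, and put $M_n=\sum_iE|X_{ni}|^p$. Suppose that*

$$\sum_{n=1}^\infty b_n\sum_iP(|X_{ni}|>\delta)<\infty\ \text{ for all }\delta>0,\qquad\sum_{n=1}^\infty b_ng(k_n)M_n^J<\infty.$$

*Then $\sum_nb_nP(|\sum_iX_{ni}|>\varepsilon)<\infty$ for all $\varepsilon>0$.*

*Proof* Rescale so that $\varepsilon=J+1$, and take all weights equal to $1$. Then $V_n\le M_n$. Also $|\sum_iEZ_{ni}|\le M_n$, because $|Z_{ni}|\le|X_{ni}|^p$ if $p\le1$ and $|X_{ni}-Z_{ni}|\le|X_{ni}|^p$ if $p\ge1$. Therefore

$$P\Big(\Big|\sum_iX_{ni}\Big|>\varepsilon\Big)\le\sum_iP(|X_{ni}|>1)+2e\,g(k_n)M_n^J.$$

This follows from Lemma 2.1 if $M_n\le1$, and is trivial otherwise. Multiply by $b_n$ and sum. □

## 4 Complete consistency in nonparametric regression with WOD errors

Let $A\subset\mathbb R^d$ be compact, and let $f$ be an unknown real function on $A$. We observe $\eta_{ni}=f(x_{ni})+\varepsilon_{ni}$, $1\le i\le n$, at fixed points $x_{ni}\in A$. Consider the estimator

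$$f_n(x)=\sum_{i=1}^nW_{ni}(x)\eta_{ni},$$

whose weights are nonrandom. As in Wang et al. (2014), we impose the following conditions at a point $x\in A$:

$(H_1)$ $\sum_iW_{ni}(x)\to1$;

$(H_2)$ $\sum_i|W_{ni}(x)|=O(1)$;

$(H_3)$ $\sum_i|W_{ni}(x)|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

**Theorem 4.1** *Let $f$ be continuous at $x$. Assume $(H_1)$–$(H_3)$ and $\max_i|W_{ni}(x)|=O(n^{-\gamma})$ for some $\gamma>0$. Let the errors be centered, row-wise WOD with $g(n)=O(n^\kappa)$ for some $\kappa\ge0$, and stochastically dominated by $X$ with $E|X|^{1+1/\gamma}<\infty$. Then*

$$\sum_{n=1}^\infty P(|f_n(x)-f(x)|>\varepsilon)<\infty\quad\text{for all }\varepsilon>0.$$

*Proof* We have

$$|Ef_n(x)-f(x)|\le\sum_i|W_{ni}(x)|\,|f(x_{ni})-f(x)|+|f(x)|\,\Big|\sum_iW_{ni}(x)-1\Big|.$$

By $(H_1)$–$(H_3)$, for each $a>0$ the upper limit of the right side is at most $C\sup\{|f(y)-f(x)|:y\in A,\ \|y-x\|\le a\}$, with $C$ independent of $a$. Letting $a\downarrow0$ shows that $Ef_n(x)\to f(x)$.

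Now apply Theorem 3.2 to $f_n(x)-Ef_n(x)=\sum_iW_{ni}(x)\varepsilon_{ni}$, with $\beta=0$, $q=1$ and $p=1+1/\gamma$. Condition (7) is then $(H_2)$. Condition (a) holds with $t=p\wedge2>1$, since $\sum_i|W_{ni}(x)|^t=O(n^{-\gamma(t-1)})$. □

*Remark 4.1* Theorems 4.1, 4.2 and 4.3 of Wang et al. (2014) assume $g(n)=O(n^{\gamma\lambda})$. Their moment orders are, respectively, $2/\gamma+\lambda$ with $\gamma\le1$; $1+1/\gamma+\lambda$; and $p+\lambda$ with $p>1$ and $\gamma\ge1/(p-1)$. Each order is at least $1+1/\gamma$, so all three theorems follow from Theorem 4.1 above.
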